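\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\sO}{\widetilde{O}}
\newcommand{\Ht}{\mathcal{H}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\DD}{\mathfrak{D}}
\DeclareMathOperator{\NF}{NF}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}

\title{Certificates of linear size for nonnegativity\\ of multivariate integer polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a nonnegative integer polynomial in $n$ variables, of degree $d$ and bitsize $\tau$. We prove, with no further assumption, that $f$ has a sum of squares certificate modulo a gradient ideal of total bitsize $O(n^4(d+1)^n(\tau+n\lg(nd)))$. For fixed $n$ this is the length of the dense input, up to a factor $\lg d$. The certificate is then verified deterministically in quasi-linear time, which is optimal up to logarithmic factors. The size bound of Bender, Kozhasov, Tsigaridas and Zhu is $\sO(2^{4n}(d+1)^{4n+2}(d+\tau))$. We replace their small perturbation by an exponential weight, and we obtain the squares from small zeros of quadratic forms over number fields.

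We also give a Las Vegas algorithm, cubic in $(d+1)^n$, that returns either a certificate of quadratic size or a rational point of linear size at which the input is negative.
\end{abstract}

\noindent\textbf{Keywords:} nonnegative polynomials, sums of squares, gradient ideal, bit complexity, heights

\section{Introduction}

Deciding whether $f\in\ZZ[\X]=\ZZ[X_1,\dots,X_n]$ is nonnegative on $\RR^n$ is expensive, and the programs that do it are intricate. One would like the answer to come with evidence: a rational \emph{witness point} where $f$ is negative, or an algebraic identity, called a \emph{certificate}, which implies $f\ge0$. A certificate is most useful when it is short and when checking it costs less than solving the problem again. This paper answers the question of how cheap the check can be.

\begin{center}
For every fixed $n$, every nonnegative integer polynomial has a certificate\\ that can be checked in essentially the time needed to read the polynomial.
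\end{center}

\paragraph{Prior works}
Nie, Demmel and Sturmfels~\cite{NDS} introduced sums of squares modulo the gradient ideal. Magron, Safey El Din and Vu~\cite{MSV} and Baldi, Krick and Mourrain~\cite{BKM} bounded the bitsize of such certificates over $\QQ$ when the infimum is attained and the ideal is zero-dimensional and radical. The algorithm \texttt{SOS-RUR}, described in \cite[Sec.~2.2]{BKTZ}, does not need radicality.

Our starting point is the work of Bender, Kozhasov, Tsigaridas and Zhu~\cite{BKTZ}, who removed the other two assumptions. They apply a stereographic transformation and then a perturbation in the style of Hanzon and Jibetean~\cite{HJ}. For $f$ of degree $d$ and bitsize $\tau$, their main result \cite[Thm.~6.4]{BKTZ} is a Monte Carlo algorithm of expected cost $\sO(e^{2(\omega+1)n}(d+1)^{(\omega+2)n}\tau)$, where $\omega$ is the matrix multiplication exponent. It returns a certificate of size $\sO(2^{4n}(d+1)^{4n+2}(d+\tau))$ or a witness of size $\sO(2^{3n}(d+1)^{3n+3}(d+\tau))$. In the worst case the perturbation parameter alone has more than $(2d)^n\tau$ bits, and all later computations inherit this factor.

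More recently, Berthomieu, Gillot and Safey El Din~\cite{BGS} computed a point in each connected component of $\{f\ne0\}$ when the complex hypersurface $f=0$ is smooth. Their Monte Carlo algorithm is cubic in the B\'ezout bound for algebraic points. It is quartic for rational points, whose bitsize is cubic. It does not certify nonnegativity.

\paragraph{Our contributions}
Throughout, $f\in\ZZ[\X]$ is nonzero, of degree at most $d$, where $d\ge2$ is even, and its coefficients have absolute value at most $2^\tau$, where $\tau\ge1$. Put $\tau^*=\tau+n\lg(nd)$ and $\ell=d+1+2\lfloor d/n\rfloor$. For $u\in\ZZ^n$ and a new variable $S$, let
\[
g_0=1-Sf,\qquad g_i=X_i^\ell-u_i-S\,\partial_if\quad(1\le i\le n),\qquad I_u=\langle g_1,\dots,g_n\rangle .
\]
Thus $I_u$ is the gradient ideal, with respect to $\X$, of $\theta_u-Sf$, where $\theta_u=\sum_i\big(\frac{X_i^{\ell+1}}{\ell+1}-u_iX_i\big)$. A polynomial in $S,\X$ is \emph{reduced} if its degree in each $X_i$ is less than $\ell$.

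\begin{thm}\label{thm:main}
We have $f\ge0$ on $\RR^n$ if and only if there are $u\in\ZZ^n$ and reduced polynomials $a_1,\dots,a_8,b,q\in\ZZ[S,\X]$ of degree $O(n^2)$ in $S$, all integers involved having bitsize $O(n^2\tau^*)$, such that
\[
S\,b^2\equiv 1+a_1^2+\dots+a_8^2+(1-Sf)\,q \pmod{I_u}.
\]
This certificate has total bitsize $O(n^4(d+1)^n\tau^*)$. It can be verified deterministically in $\sO(14^n(d+1)^n\tau)$ bit operations.
\end{thm}

\begin{thm}\label{thm:algo}
There is a Las Vegas algorithm of expected bit complexity $\sO(28^n(d+1)^{3n}\tau)$ with the following output.
\begin{itemize}
\item If $f\ge0$, a certificate (Def.~\ref{def:cert}) of total bitsize $O(n^6(d+1)^{2n}\tau^*)$, which can be verified deterministically in $\sO(14^n(d+1)^{2n}\tau)$ bit operations.
\item Otherwise, a point $x\in\QQ^n$ with $f(x)<0$ whose coordinates have bitsize $O(n^3(d+1)^n\tau^*)$.
\end{itemize}
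\end{thm}

The table compares the bounds for fixed $n$, without logarithmic factors. The verification bound in the first column is \cite[Thm.~2.10]{BKTZ} applied to the perturbed polynomial. Our bounds are also smaller when $n$ grows, since $e^{2(\omega+1)}>400$.
\[
\begin{array}{l|c|c|c}
 & \text{\cite{BKTZ}} & \text{Thm.~\ref{thm:algo}} & \text{Thm.~\ref{thm:main}}\\ \hline
\text{size of the certificate} & d^{4n+2}(d+\tau) & d^{2n}\tau & d^n\tau\\
\text{cost of verification} & d^{(3\omega+5)n}(d+\tau) & d^{2n}\tau & d^n\tau\\
\text{cost of computation} & d^{(\omega+2)n}\tau & d^{3n}\tau & \\
\text{size of the witness} & d^{3n+3}(d+\tau) & d^{n}\tau &
\end{array}
\]
For fixed $n$, deterministic verification needs $\Omega(d^n\tau)$ operations, whatever the format of the certificate (Prop.~\ref{prop:lower}). Theorem~\ref{thm:main} is an existence result: we do not know how to compute certificates of that size in single exponential time. As a by-product of Theorem~\ref{thm:algo}, we obtain rational points in all components of $\{f\neq0\}$ at cubic cost, without smoothness (Cor.~\ref{cor:components}).

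The zeros of $g_0,\dots,g_n$ are the critical points of $f\exp(-\theta_u)$ outside $\{f=0\}$. Multiplying by a generic decaying weight is the idea behind routing functions~\cite{HRSS}, where the weight is rational. The pure powers that make $g_1,\dots,g_n$ a Gr\"obner basis come from~\cite{HJ}. Sums of squares in residue fields go back to Landau~\cite{Lan}, and interpolation by Bezoutians to Kronecker. Our algorithm absorbs a rounding error into squares of monomials, as in~\cite{CHJL,KMS,BKM}. The main new steps are a degree bound for division by $1-Sf$, valid however singular $f$ is (Thm.~\ref{thm:div}), and a way to pass from residue fields to polynomials with \emph{small} integer coefficients (Sec.~\ref{sec:linear}).

\paragraph{Organization}
Sec.~\ref{sec:prelim} collects known tools. Sec.~\ref{sec:weights} defines the certificate and Sec.~\ref{sec:lucky} chooses $u$. Sec.~\ref{sec:linear} constructs the certificates of linear size. Sec.~\ref{sec:algo} describes the algorithm, and Sec.~\ref{sec:complexity} bounds all running times.

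\paragraph{Notations}
Constants in $O(\cdot)$ are absolute, and $\sO(\cdot)$ hides factors polynomial in the logarithm of its argument. We write $\lg=\log_2$ and $[L]=\{1,\dots,L\}$. The sum of the moduli of the coefficients of $P$ is $\|P\|_1$, and $\deg_{\X}P$ is its total degree in $\X$. The Jacobian matrix of a map $\psi$ is $\psi'$. We set
\[
\kappa=\ell-d+1,\qquad D=\ell^n,\qquad L=(nd)^{c_0n},\qquad B=2^{\tau+1}L,
\]
where the absolute integer constant $c_0\ge3$ is fixed in Cor.~\ref{cor:lucky}. Then $\ell$ is odd, $\kappa\ge2$, $\ell\le2n\kappa$, and $D\le(1+2/n)^n(d+1)^n\le8(d+1)^n$. Moreover $\lg B=O(\tau^*)$, and $B$ is at least each of $12$, $n$, $D$, $\|f\|_1$ and $L+\|\partial_if\|_1$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bezoutians}
Let $G=(G_1,\dots,G_N)$ be polynomials in $Y=(Y_1,\dots,Y_N)$. Changing $Y$ into $\widehat Y$ one variable at a time gives
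\[
G_i(Y)-G_i(\widehat Y)=\sum\nolimits_jG_{ij}(Y,\widehat Y)(Y_j-\widehat Y_j),\qquad \sum\nolimits_j\|G_{ij}\|_1\le\deg G_i\cdot\|G_i\|_1 .
\]
The \emph{Bezoutian} of $G$ is $\Delta=\det(G_{ij})$. If $y\ne z$ are zeros of $G$, then $y-z$ is in the kernel of $(G_{ij}(y,z))$. Hence
\begin{equation}\label{eq:bez}
\Delta(y,z)=0,\qquad \Delta(z,z)=\det G'(z).
\end{equation}

\subsection{Number fields and heights}
Let $K$ be a number field of degree $m$, with different $\DD$ and root discriminant $\delta=\mathrm N(\DD)^{1/m}$. For a place $v$, the absolute value $|\cdot|_v$ extends the usual or the $p$-adic one on $\QQ$. For positive numbers $r=(r_v)$, almost all equal to $1$, put $\Pi(r)=\prod_vr_v^{[K_v:\QQ_v]/m}$. The height of a tuple is $\Ht(y_1,\dots,y_k)=\Pi(\max(1,|y_1|_v,\dots,|y_k|_v))$. The product formula gives
\begin{equation}\label{eq:prod}
\Pi(\min(1,|y|_v))=\Ht(y)^{-1}\qquad(y\ne0).
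\end{equation}
The next two lemmas are standard consequences of the geometry of numbers.

\begin{lem}\label{lem:approx}
Suppose that $r_v\in|K_v^*|_v$ for finite $v$ and that $\Pi(r)\ge m\delta$. Let $t_v\in K_v$ be integral for almost all $v$. Then some $y\in K$ satisfies $|y-t_v|_v\le r_v$ for all $v$.
\end{lem}

\begin{proof}
By the Chinese remainder theorem, the conditions at the finite places define a coset of the fractional ideal $\mathfrak l=\{y:|y|_v\le r_v\text{ for finite }v\}$. View $\mathfrak l$ as a lattice in $K\otimes\RR$ with squared norm $\sum_\iota|\iota y|^2/r_\iota^2$, summed over the $m$ embeddings $\iota:K\to\CC$. Its dual is isometric to $\mathfrak l^{-1}\DD^{-1}$ with squared norm $\sum_\iota r_\iota^2|\iota y|^2$. A nonzero element of this ideal has $|\mathrm N(y)|\ge\mathrm N(\mathfrak l)^{-1}\delta^{-m}$. By the inequality of arithmetic and geometric means, its length is at least $\sqrt m\,\Pi(r)/\delta\ge m$. The covering radius of a lattice of rank $m$ times the minimum of its dual is at most $m/2$~\cite{Ban}. So $\mathfrak l$ has covering radius at most $1$, and the claim follows.
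\end{proof}

\begin{lem}\label{lem:four}
If $\sigma\in K^*$ is positive in every real embedding, then $\sigma=\alpha_1^2+\dots+\alpha_4^2$ for some $\alpha\in K^4$ with $\Ht(\alpha)\le(2\delta\Ht(\sigma))^{O(1)}$.
\end{lem}

\begin{proof}
The form $\sigma Y_0^2-Y_1^2-\dots-Y_4^2$ has five variables and is indefinite at every real place. It is therefore isotropic, by the Hasse--Minkowski theorem. An isotropic form of height $H$ on $K^5$ has a nontrivial zero $y$ of projective height at most $(2\delta H)^{O(1)}$. This is Vaaler's theorem on small totally isotropic subspaces~\cite{Vaa} combined with the Bombieri--Vaaler form of Siegel's lemma; both are stated with explicit constants in \cite[Thms.~3.1 and~2.1]{Fuk}. If $y_0\ne0$, take $\alpha_i=y_i/y_0$. Otherwise we may assume $y_1\ne0$, and we take $\alpha_1=\frac{\sigma+1}2$ and $\alpha_i=\frac{\sigma-1}2\cdot\frac{y_i}{y_1}$ for $i=2,3,4$.
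\end{proof}

\subsection{Subroutines}\label{sec:sub}
The following results are needed only for the algorithm. Costs are in bit operations.
\begin{enumerate}
\item[(S1)] \cite[Thm.~1]{SS}. Consider $n$ integer equations in $n$ variables, of degree at most $k\ge2$ and bitsize $h$, given by a straight-line program of length $E\ge k$ with constants of bitsize $h$. With probability at least $21/32$, and at cost $\sO(Ek^{2n}h)$, one obtains the nonsingular solutions in the form $\{(R_1(t),\dots,R_n(t))/R_0'(t):R_0(t)=0\}$. Here $R_0$ is squarefree, and the $R_i\in\QQ[T]$ have degree at most $k^n$ and, with a common denominator, bitsize $\sO(k^nh)$.
\item[(S2)] \cite{MSW,KS}. The complex roots of an integer polynomial of degree at most $N$ and bitsize $h\ge N$ can be isolated and approximated to $\sO(Nh)$ bits at cost $\sO(N^2h)$. A second such polynomial can be evaluated at all these roots with the same precision and cost.
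\item[(S3)] \cite{Dix,MS}. A nonsingular integer linear system of order at most $N$, with matrix of bitsize $h$ and right-hand side of bitsize $O(Nh)$, can be solved exactly at expected cost $\sO(N^3h)$.
\end{enumerate}

\section{Exponential weights and positivity}\label{sec:weights}

\subsection{The certificate}
Let $Z\subset\CC^{n+1}$ be the set of common zeros $z=(\sigma,\xi)$ of $g_0,\dots,g_n$.

\begin{dfn}\label{def:cert}
A \emph{certificate} for $f$ consists of $u\in[L]^n$, an integer $c>0$, and reduced polynomials $a_1,\dots,a_r,b,q\in\ZZ[S,\X]$, listed by their nonzero terms, such that
\begin{equation}\label{eq:cert}
S\,b^2\equiv c+a_1^2+\dots+a_r^2+g_0\,q\pmod{I_u}.
\end{equation}
\end{dfn}

\begin{lem}\label{lem:sound}
Every connected component of $\{x\in\RR^n:f(x)\ne0\}$ contains a point $\xi$ with $(1/f(\xi),\xi)\in Z$. In particular, if $f$ has a certificate, then $f\ge0$.
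\end{lem}

\begin{proof}
Since $\ell+1$ is even, $|f|\exp(-\theta_u)$ tends to $0$ at infinity. It also vanishes on the boundary of the component, so it has a maximum at some point $\xi$ of the component. There $\partial_if(\xi)=f(\xi)(\xi_i^\ell-u_i)$, which is the first claim. If $f(\xi)<0$, then at $(1/f(\xi),\xi)$ the left side of \eqref{eq:cert} is at most $0$ and the right side is at least $c$. So no certificate exists.
\end{proof}

\subsection{Normal forms}
From now on $u\in[L]^n$. Under an order that compares $\deg_{\X}$ first, $g_1,\dots,g_n$ have the pairwise coprime leading terms $X_i^\ell$. They form a Gr\"obner basis, also after specializing $S$. Thus every $P$ is congruent modulo $I_u$ to a unique reduced polynomial $\NF(P)$, obtained by repeating the substitution
\begin{equation}\label{eq:rule}
X_i^\ell\longrightarrow u_i+S\,\partial_if .
\end{equation}
The map $\NF$ is linear, commutes with multiplication by $S$, and preserves integrality.

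For archimedean $v$, let $\|P\|_v$ be the sum of the absolute values of the coefficients, and let $B_v=B$. For finite $v$, let $\|P\|_v$ be their maximum, and let $B_v=1$. Put
\[
W_v(s)=B_v\max(1,|s|_v).
\]
We omit $v$ for the usual absolute value on $\CC$.

\begin{lem}\label{lem:nf}
\begin{enumerate}
\item[(a)] If $\deg_{\X}P\le j\kappa$, then $\deg_S\NF(P)\le\deg_SP+j$ and $\|\NF(P)\|_v\le B_v^j\|P\|_v$.
\item[(b)] If $(s,\xi)$ is a zero of $I_u$, then $|\xi_i|_v^\kappa\le W_v(s)$ for all $i$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Applied to a term, \eqref{eq:rule} lowers $\deg_{\X}$ by at least $\kappa$, raises $\deg_S$ by at most $1$, and multiplies the norm by at most $B_v$.
(b) Let $R=|\xi_i|_v$ be maximal. If $R>1$, then $g_i(s,\xi)=0$ gives $R^\ell\le W_v(s)R^{d-1}$.
\end{proof}

We mostly use this when $\deg_{\X}P=O(n\ell)=O(n^2\kappa)$. Then (a) holds with $j=O(n^2)$, and by (b) the monomials of such degree are bounded at $\xi$ by $W_v(s)^{O(n^2)}$.

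\subsection{Bounds on critical points}

\begin{lem}\label{lem:Z}
The set $Z$ has $O(n^2D)$ points. Each satisfies $W(\sigma)\le B^{O(n^2D)}$, and hence $|f(\xi)|\ge B^{-O(n^2D)}$.
\end{lem}

\begin{proof}
The reduced polynomials form a free $\CC[S]$-module of rank $D$. Let $\chi\in\ZZ[S]$ be the determinant of $P\mapsto\NF(g_0P)$ in the monomial basis. Then $\chi(0)=1$. By Lem.~\ref{lem:nf}, each column has degree $O(n^2)$ and norm $B^{O(n^2)}$. So $\deg\chi=O(n^2D)$ and $\|\chi\|_1\le B^{O(n^2D)}$. The cokernel $\CC[S,\X]/\langle g_0,\dots,g_n\rangle$ has dimension $\deg\chi$ and is annihilated by $\chi$. Therefore $|Z|\le\deg\chi$ and $\chi(\sigma)=0$, which gives $|\sigma|\le\|\chi\|_1$.
\end{proof}

\section{Lucky weights}\label{sec:lucky}

\subsection{Tame values of rational maps}
We need the points of $Z$ to be simple and well conditioned. Let $\psi=(P_1/P_0,\dots,P_n/P_0)$ be defined on $\{P_0\neq0\}\subset\CC^n$, where the $P_j\in\RR[\X]$ have degree at most $2\ell$. Call $u$ \emph{tame} for $\psi$ if, for every complex $x\in\psi^{-1}(u)$, the matrix $\psi'(x)$ is invertible and
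\[
|(\psi'(x)^{-1})_{ij}|\le2+|x_i|^2\qquad\text{for all }i,j.
\]

\begin{lem}\label{lem:tame}
At most $(nd)^{O(n)}L^{n-1}$ points of $[L]^n$ are not tame for $\psi$. The constant does not depend on $L$ or $\psi$.
\end{lem}

\begin{proof}
The critical values of $\psi$ are the projection to $w$ of the variety
\[
tP_0(x)=1,\qquad P_i(x)=w_iP_0(x)\quad(1\le i\le n),\qquad \det(P_0\partial_jP_i-P_i\partial_jP_0)(x)=0.
\]
By Sard's theorem they are not Zariski dense. By the B\'ezout inequality~\cite{Hei} they lie in a hypersurface of degree $(nd)^{O(n)}$. By the Schwartz--Zippel lemma, at most $(nd)^{O(n)}L^{n-1}$ of them are in $[L]^n$.

For the regular values, fix $i$, $j$ and $\zeta\in\{\pm1,\pm\sqrt{-1}\}$. Fix also a line $u(t)$ whose $j$-th coordinate is $t$ and whose other coordinates are constants in $[L]$. There are $4n^2L^{n-1}$ such choices. Let $T$ be the set of $(t,x)\in\RR\times\CC^n$ with
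\[
P_0(x)\ne0,\quad\psi(x)=u(t),\quad\det\psi'(x)\ne0,\quad\re\big(\zeta\,(\psi'(x)^{-1})_{ij}\big)>1+(\re\zeta x_i)^2 .
\]
Considering real and imaginary parts, we see that a regular value in $[L]^n$ which is not tame equals $u(t)$ for some choice and some $(t,x)\in T$.

The set $T\subset\RR^{2n+1}$ is defined by $O(n)$ polynomial conditions of degree $O(nd)$. By the Ole\u{\i}nik--Petrovski\u{\i}--Thom--Milnor bound \cite[Ch.~7]{BPR}, it has $(nd)^{O(n)}$ connected components. By the inverse function theorem, $T$ is a curve on which $t$ is everywhere a local coordinate. So each component is the graph of a function $x(t)$ on an interval, and $x_i'(t)=(\psi'(x(t))^{-1})_{ij}$. On this interval $\arctan(\re\zeta x_i(t))$ has derivative greater than $1$. The interval thus has length at most $\pi$, and contains at most four integers.
\end{proof}

We apply the lemma to the maps
\[
\phi=\big(X_i^\ell-\partial_if/f\big)_{i\le n}\qquad\text{and}\qquad\psi_s=\big(X_i^\ell-s\,\partial_if\big)_{i\le n},\quad s=1,2,\dots
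\]
Note that $Z=\{(1/f(\xi),\xi):\phi(\xi)=u\}$. We call $u$ \emph{lucky} if it is tame for $\phi$ and for infinitely many $\psi_s$.

\begin{cor}\label{cor:lucky}
If $c_0$ is large enough, then at least $3/4$ of the points of $[L]^n$ are lucky.
\end{cor}

\begin{proof}
Choose $c_0$ so that Lem.~\ref{lem:tame} excludes at most $1/8$ of the points for each map. Let $U_k$ be the set of points tame for no $\psi_s$ with $s\ge k$. These sets increase with $k$ and have density at most $1/8$, so their union has density at most $1/8$. The map $\phi$ excludes at most another $1/8$.
\end{proof}

For the rest of this section and in Sec.~\ref{sec:linear}, $u$ is lucky. We put $\nu=c_1n^2$, where the absolute integer constant $c_1$ is large enough for Lem.~\ref{lem:E} and Thm.~\ref{thm:div}.

\subsection{Interpolation polynomials}
Let $J$ and $\Delta$ be the Jacobian determinant and the Bezoutian of $(g_0,\dots,g_n)$ with respect to $(S,\X)$. For $z=(\sigma,\xi)\in Z$, let $K_z=\QQ(z)$, which is a number field by Lem.~\ref{lem:Z}. Put $E_z=\NF(\Delta(S,\X,z))\in K_z[S,\X]$. By \eqref{eq:bez}, $E_z$ equals $J(z)$ at $z$ and vanishes on the rest of $Z$. The conjugates of $E_z$ belong to the conjugates of $z$. So, taking traces from $K_z$ to $\QQ$ coefficientwise, for $y\in K_z$ we have that
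\begin{equation}\label{eq:trace}
\Tr(yE_z)\text{ equals }yJ(z)\text{ at }z\text{ and vanishes on the other Galois orbits of }Z.
\end{equation}

\begin{lem}\label{lem:E}
Let $z\in Z$, let $v$ be a place of $K_z$, and write $W_v=W_v(\sigma)$.
\begin{enumerate}
\item[(a)] We have $\deg_SE_z\le\nu$. The numbers $\|E_z\|_v$, $|J(z)|_v$, $|\sigma|_v^{-1}$, and $|\mm(\xi)|_v$ for reduced monomials $\mm$ in $\X$, are at most $W_v^\nu$.
\item[(b)] If $v$ is archimedean, then $|J(z)|_v\ge W_v^{-\nu}$. In particular $J(z)\neq0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The integer polynomial $\Delta$ has norm $B^{O(n)}$. Its degree is at most $n+1$ in $(S,\widehat S)$ and at most $(n+1)\ell$ in $(\X,\widehat\X)$. Since $J(z)=\Delta(z,z)$ and $\sigma^{-1}=f(\xi)$, all bounds follow from Lem.~\ref{lem:nf}.

(b) Replacing $z$ by a conjugate, we may assume that $|\cdot|_v$ is the usual absolute value. A Schur complement and $\sigma=1/f(\xi)$ give
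\[
J(z)=\det\begin{pmatrix}-f&-\sigma\nabla f^{\top}\\-\nabla f&\mathrm{diag}(\ell X_i^{\ell-1})-\sigma\nabla^2f\end{pmatrix}(\xi)=-\sigma^{-1}\det\phi'(\xi).
\]
By tameness and Lem.~\ref{lem:nf}(b), the entries of $\phi'(\xi)^{-1}$ have modulus at most $3W$. Hence $|J(z)|\ge W^{-1}(3nW)^{-n}$.
\end{proof}

\subsection{Division by $1-Sf$}

\begin{thm}\label{thm:div}
Let $P\in\CC[S,\X]$ be reduced, with $\deg_SP\le k$, and suppose that $P$ vanishes on $Z$. There is a unique reduced $q$ with $P=\NF(g_0q)$. It satisfies
\[
\deg_Sq\le k+\nu,\qquad\|q\|_1\le B^{O(k+\nu)}\|P\|_1 .
\]
If $P$ has real, respectively integer, coefficients, then so does $q$.
\end{thm}

\begin{proof}
Since $J$ has no zero on $Z$, the ideal $\langle g_0,\dots,g_n\rangle$ is radical. So $q$ exists.

\emph{Step 1: $|1-sf(\xi)|\ge1/2$ for all large $s$ and all $\xi\in\psi_s^{-1}(u)$.}
The zero set of $I_u$ is finite over the $S$-line. For large $s$, its points are therefore given by finitely many convergent Puiseux series $\xi(s)$ in $1/s$. Along each of them $\nabla\theta_u=s\nabla f$, so
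\[
\frac{d}{ds}\theta_u(\xi(s))=s\,\frac{d}{ds}f(\xi(s)).
\]
The left side is the derivative of a Puiseux series, so it has no term in $s^{-1}$. If $f(\xi(s))=\sum_rf_rs^r$, the right side is $\sum_rrf_rs^r$. Hence $f_{-1}=0$, and the series $1-sf(\xi(s))$ has constant term $1$. Its modulus therefore tends to $1$ or to $\infty$.

\emph{Step 2: the degree.}
Let $s$ be a large integer such that $u$ is tame for $\psi_s$. The fiber $\psi_s^{-1}(u)$ then consists of $D$ simple points. Let $\Delta_0(S,\X,\widehat\X)$ be the Bezoutian of $(g_1,\dots,g_n)$ with respect to $\X$ only. Then
\[
q(s,\X)=\sum_{\xi\in\psi_s^{-1}(u)}\frac{P(s,\xi)}{1-sf(\xi)}\cdot\frac{\NF(\Delta_0(S,\X,\xi))|_{S=s}}{\det\psi_s'(\xi)},
\]
because both sides are reduced and agree on the fiber. By Lem.~\ref{lem:nf}, $|P(s,\xi)|\le\|P\|_1s^k(Bs)^{O(n^2)}$, and the second numerator has norm $(Bs)^{O(n^2)}$. By tameness, $|\det\psi_s'(\xi)|^{-1}\le(3nBs)^n$. With Step 1, we get $\|q(s,\X)\|_1\le Cs^{k+O(n^2)}$ for infinitely many $s$, where $C$ does not depend on $s$. So $\deg_Sq\le k+\nu$.

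\emph{Step 3: the coefficients.}
Put $N=k+\nu$. Iterating $q=P+S\NF(fq)$ gives
\[
q\equiv\sum\nolimits_{j=0}^NS^j\NF(f^jP)\pmod{S^{N+1}}.
\]
This proves uniqueness and the last assertion. Now expand $\NF(f^jP)$ term by term with \eqref{eq:rule}. A chain of substitutions that survives modulo $S^{N+1}$ picks a term of $S\partial_if$ at most $N$ times. It picks a term $u_i$ at most $N+n$ times, because this lowers $\deg_{\X}$ by $\ell$ and $\deg_{\X}(f^jP)\le(N+n)\ell$. So the surviving terms have total norm at most $B^{2N+n}\|f\|_1^j\|P\|_1$. Summing over $j$ finishes the proof.
\end{proof}

\section{Certificates of linear size}\label{sec:linear}

Fix a set $Z_0$ of representatives of the Galois orbits in $Z$. We will solve $\sigma y_0^2=1+y_1^2+\dots+y_8^2$ in each field $K_z$ and interpolate the solutions. A single point can have very large height, so the bounds at $z$ are expressed through $W_v=W_v(\sigma)$. The interpolation then absorbs the powers of $\sigma$ into powers of $S$. We use the integral ideal
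\[
\bb_z=\{y\in K_z:|y|_v\le W_v^{-\nu}\text{ for all finite }v\}.
\]
By Lem.~\ref{lem:E}(a), the coefficients of $yE_z$ are algebraic integers when $y\in\bb_z$.

\subsection{Interpolation with small integer coefficients}

\begin{prop}\label{prop:interp}
Let $k\ge0$ be an integer, and let $\gamma_p\in\ZZ_p$ for every prime $p$. Suppose that, for every $z\in Z_0$, an element $y_z\in K_z$ satisfies
\begin{equation}\label{eq:adm}
|y_z|_v\le W_v^k\quad(v\text{ archimedean}),\qquad|y_z-\gamma_p|_v\le|J(z)|_v\,W_v^k\quad(v\mid p).
\end{equation}
Then there is a reduced $a\in\ZZ[S,\X]$ with $a(z)=y_z$ for all $z\in Z_0$, such that $\deg_Sa=O(k+\nu)$ and $\|a\|_1\le B^{O(k+\nu)}$.
\end{prop}

\begin{proof}
\emph{An integer interpolant.}
Choose $\gamma\in\ZZ$ with $|\gamma-\gamma_p|_v\le|J(z)|_v$ for all $z\in Z_0$, all $p$ and all $v\mid p$. This is possible by the Chinese remainder theorem, since only finitely many of these conditions are nontrivial. Then $t=(y_z-\gamma)/J(z)$ satisfies $|t|_v\le W_v^k$ at all finite places. These inequalities define the fractional ideal $\bb_z+\sigma^{k+\nu}\bb_z$. So $t=t_z+t_z'\sigma^{k+\nu}$ with $t_z,t_z'\in\bb_z$. The polynomial
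\[
P=\gamma+\sum_{z\in Z_0}\big(\Tr(t_zE_z)+S^{k+\nu}\Tr(t_z'E_z)\big)
\]
is reduced, has integer coefficients, and satisfies $P(z)=y_z$ by \eqref{eq:trace}. Its coefficients may be huge.

\emph{A small real interpolant.}
The archimedean conditions say that $|P(z)|\le W(\sigma)^k$ for all $z\in Z$. Put $e_z=k+2\nu$ if $|\sigma|>1$, and $e_z=0$ otherwise. The polynomial
\[
P^*=\sum_{z\in Z}\frac{P(z)}{J(z)}\Big(\frac S\sigma\Big)^{e_z}E_z
\]
is reduced, invariant under complex conjugation, and equal to $P$ on $Z$. By Lem.~\ref{lem:E}, each summand has norm at most $W(\sigma)^{k+2\nu}|\sigma|^{-e_z}=B^{k+2\nu}$. So $\|P^*\|_1\le|Z|\,B^{k+2\nu}$.

\emph{Rounding.}
Both interpolants have degree at most $k+3\nu$ in $S$. By Thm.~\ref{thm:div}, $P-P^*=\NF(g_0q)$ with $q$ real and $\deg_Sq\le k+4\nu$. Round the coefficients of $q$ to integers, obtaining $q_0$, and set
\[
a=P-\NF(g_0q_0)=P^*+\NF(g_0(q-q_0)).
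\]
The first expression shows that $a$ has integer coefficients and the required values. Since $\|q-q_0\|_1\le(k+4\nu+1)D$, the second expression and Lem.~\ref{lem:nf}(a) give the bounds.
\end{proof}

\subsection{Sums of squares in the residue fields}
Fix $z\in Z_0$. Let $K=K_z$ have degree $m$ and root discriminant $\delta$, and put $w=\Pi((W_v)_v)=B\,\Ht(\sigma)$. By Lem.~\ref{lem:Z}, $m\le|Z|\le w^{O(1)}$.

\begin{lem}\label{lem:disc}
We have $\delta\le w^{3\nu}$.
\end{lem}

\begin{proof}
Let $y\in\bb_z\DD^{-1}$. The coefficients of $yE_z$ lie in $\DD^{-1}$, so $\Tr(yE_z)$ has integer coefficients. It is reduced and has degree at most $\nu$ in $S$. By \eqref{eq:trace} and Lem.~\ref{lem:E}(a), $|yJ(z)|_v\le W_v^{2\nu}$ at all finite places. This means $J(z)\,\bb_z^3\subseteq\DD$. Now take norms. The factor $|\mathrm N(J(z))|^{1/m}$ is at most the archimedean part of $w^\nu$, and $\mathrm N(\bb_z)^{1/m}$ is the finite part of $w^\nu$.
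\end{proof}

For each prime $p$, fix $\gamma_{p,1},\dots,\gamma_{p,4}\in\ZZ_p$ with $1+\sum_{i=1}^4\gamma_{p,i}^2=0$. They exist by compactness, since $p^j-1$ is a sum of four integer squares for every $j$. Put $\gamma_{p,i}=0$ for $i\in\{0,5,6,7,8\}$. These choices do not depend on $z$.

\begin{prop}\label{prop:squares}
Suppose $f\ge0$. There are an integer $k=O(\nu)$, independent of $z$, and $y_0,\dots,y_8\in K$ with
\[
\sigma y_0^2=1+y_1^2+\dots+y_8^2,
\]
such that each $y_i$ satisfies \eqref{eq:adm} with $\gamma_p=\gamma_{p,i}$.
\end{prop}

\begin{proof}
A real embedding of $K$ sends $z$ to a real point of $Z$, where $\sigma=1/f(\xi)>0$. By Lemmas~\ref{lem:four} and~\ref{lem:disc}, $\sigma=\sum_{i=1}^4\alpha_i^2$ with $\Ht(\alpha)\le w^{O(\nu)}$. We will find $\lambda,\mu,y_1,\dots,y_4\in K$ with
\begin{equation}\label{eq:hyp}
1+y_1^2+\dots+y_4^2=4\sigma\lambda\mu=\sigma(\lambda+\mu)^2-\sum\nolimits_{i=1}^4\big((\lambda-\mu)\alpha_i\big)^2 .
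\end{equation}
The second equality always holds. For each place put
\[
\varepsilon_v=\frac{\min(1,|J(z)|_v)}{\max(1,|\alpha_1|_v,\dots,|\alpha_4|_v)}\le1 .
\]
By \eqref{eq:prod} and Lem.~\ref{lem:E}(a), $\Pi(\varepsilon)\ge w^{-O(\nu)}$. At a real place we have $\alpha_i^2\le\sigma$, so $\varepsilon_v\ge W_v^{-\nu-1}$ by Lem.~\ref{lem:E}(b). Below, constants from the triangle inequality arise only at archimedean places, where $W_v\ge12$ absorbs them.

\emph{Choice of $\lambda$.}
For a suitable integer $k_1=O(\nu)$, the radii $r_v=\varepsilon_vW_v^{k_1}$ satisfy $\Pi(r)\ge m\delta$. Apply Lem.~\ref{lem:approx} with target $0$ at the finite places and $2r_v$ at the archimedean ones. We obtain $\lambda\in K$ with
\[
|\lambda|_v\le\varepsilon_vW_v^{k_1+1}\quad\text{for all }v,\qquad|\lambda|_v\ge\varepsilon_v\quad\text{for archimedean }v.
\]
In particular $\lambda\ne0$ and $\Ht(\lambda)\le w^{k_1+1}$. Put $\eta_v=\varepsilon_v\min(1,|4\sigma\lambda|_v)$. By \eqref{eq:prod}, $\Pi(\eta)\ge w^{-O(\nu)}$. At real places $\eta_v\ge W_v^{-O(\nu)}$, because $|\sigma|_v\ge W_v^{-\nu}$.

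\emph{Choice of $y_1,\dots,y_4$.}
Define $t_v\in K_v^4$ to be $(\gamma_{p,1},\dots,\gamma_{p,4})$ if $v\mid p$, to be $(\sqrt{-1},0,0,0)$ if $v$ is complex, and to be $0$ if $v$ is real. For a suitable integer $k_2=O(\nu)$, Lem.~\ref{lem:approx} gives $y_1,\dots,y_4\in K$ with
\[
|y_i-t_{v,i}|_v\le\eta_vW_v^{k_2}\qquad\text{for all }v.
\]
Since $\eta_v\le\min(1,|J(z)|_v)$, these elements satisfy \eqref{eq:adm} for any $k>k_2$.

\emph{Choice of $\mu$.}
Let $\rho=1+y_1^2+\dots+y_4^2$. If $v$ is not real, then $\rho=\sum_i(y_i-t_{v,i})(y_i+t_{v,i})$ in $K_v$, so $|\rho|_v\le\eta_vW_v^{2k_2+1}$. If $v$ is real, then $|\rho|_v\le5W_v^{2k_2}\le\eta_vW_v^{O(\nu)}$. Therefore $\mu=\rho/(4\sigma\lambda)$ satisfies \eqref{eq:hyp}, and $|\mu|_v\le\varepsilon_vW_v^{O(\nu)}$ for all $v$.

Finally put $y_0=\lambda+\mu$ and $y_{4+i}=(\lambda-\mu)\alpha_i$ for $1\le i\le4$. By the definition of $\varepsilon_v$, these five elements are bounded by $\min(1,|J(z)|_v)\,W_v^{O(\nu)}$ at every place. So they satisfy \eqref{eq:adm} with $\gamma_p=0$. All constants are absolute, so one $k$ serves for all $z$.
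\end{proof}

\subsection{Assembling the certificate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The identity implies $f\ge0$ by the proof of Lem.~\ref{lem:sound}, which applies to any $u\in\ZZ^n$. Conversely, let $f\ge0$ and take a lucky $u\in[L]^n$. Apply Prop.~\ref{prop:squares} at every $z\in Z_0$. Then apply Prop.~\ref{prop:interp} to each of the nine families $y_0,\dots,y_8$. This gives reduced integer polynomials $b,a_1,\dots,a_8$, of degree $O(\nu)$ in $S$ and norm $B^{O(\nu)}$.

The polynomial $P=\NF(Sb^2-1-\sum_ia_i^2)$ has integer coefficients and vanishes on $Z_0$, hence on $Z$. By Lem.~\ref{lem:nf}(a), it too has degree $O(\nu)$ in $S$ and norm $B^{O(\nu)}$. Thm.~\ref{thm:div} provides an integer polynomial $q$ with bounds of the same form.

The ten polynomials have $O(\nu D)$ terms, each of bitsize $O(\nu\lg B)=O(n^2\tau^*)$. This is the stated size. The cost of verification is proved in Cor.~\ref{cor:verify}.
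\end{proof}

\section{Algorithm}\label{sec:algo}

To compute a certificate, we replace the number theory by numerical interpolation and one exact linear system. Let $\mathcal M$ be the set of reduced monomials in $S,\X$ of degree at most $\nu$ in $S$. Put
\[
\Omega=1+\sum\nolimits_{\mm\in\mathcal M}\mm^2,\qquad\Lambda=c_2\,n^4D\lceil\lg B\rceil,
\]
where $c_2$ is a large absolute constant. Fix $k=O(\nu)$, with $k\ge\nu$, that bounds $\deg_S\NF(Sb^2-\Omega)$ for all $b$ in the span of $\mathcal M$. Let $A$ be the matrix of $q\mapsto\NF(g_0q)$ on the reduced polynomials with $\deg_Sq\le k+\nu$. It has $O(n^2D)$ rows and columns. Its columns have norm $B^{O(n^2)}$, and they are independent because $\chi\neq0$ in Lem.~\ref{lem:Z}.

\paragraph{Algorithm \texttt{EXP-SOS}.}
\begin{enumerate}
\item Draw $u\in[L]^n$ uniformly at random.
\item Approximate the points of $Z$ to $\sO(\Lambda)$ bits. Identify the real points and the conjugate pairs.
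\item If a real point has $\sigma<0$, round $\xi$ to a dyadic point $x$ with $O(n^3D\lg B)$ bits. Check that $f(x)<0$ and return $x$.
\item Otherwise choose $y_z\in\CC$, for $z\in Z$, with $\sigma y_z^2=\Omega(z)$ and $y_{\bar z}=\overline{y_z}$. Let $b^*=\sum_zy_zE_z/J(z)$. Compute $b$ in the span of $\mathcal M$, with real dyadic coefficients of bitsize $O(\Lambda)$, such that $\|b-b^*\|_1\le2^{-\Lambda}$.
\item Compute $P=\NF(Sb^2-\Omega)$. Select $\mathcal M_0\subseteq\mathcal M$ that completes the columns of $A$ to a basis of $\operatorname{im}A+\operatorname{span}\mathcal M$. Solve exactly
\[
P=\NF(g_0q)+\sum\nolimits_{\mm\in\mathcal M}\rho_\mm\mm,\qquad\rho_\mm=0\text{ for }\mm\notin\mathcal M_0 .
\]
\item Multiply the congruence
\begin{equation}\label{eq:out}
Sb^2\equiv\Big(1-\tfrac14\sum_{\mm\in\mathcal M}\rho_\mm^2\Big)+\sum_{\mm\in\mathcal M}\big(\mm+\tfrac12\rho_\mm\big)^2+g_0q\pmod{I_u}
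\end{equation}
by the square of a common denominator. Check that the result is a certificate and return it.
\end{enumerate}
If a step or a check fails, or the time bound of Sec.~\ref{sec:complexity} is exceeded, the algorithm starts a new trial.

\begin{thm}\label{thm:correct}
Every output of {\rm\texttt{EXP-SOS}} is correct. If $u$ is lucky and the subroutines succeed, then the trial returns an output of the size stated in Theorem~\ref{thm:algo}.
\end{thm}

\begin{proof}
Outputs are checked exactly, so the first claim follows from Lem.~\ref{lem:sound}.

Suppose that $f$ takes a negative value. By Lem.~\ref{lem:sound}, Step 3 applies. By Lemmas~\ref{lem:nf}(b) and~\ref{lem:Z}, the coordinates of $\xi$, and the gradient of $f$ on the unit ball around $\xi$, are bounded by $B^{O(n^3D)}$. Also $|f(\xi)|\ge B^{-O(n^2D)}$. So $f$ has no zero in a ball of radius $B^{-O(n^3D)}$ around $\xi$, and the rounded point lies in this ball.

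Suppose now that $f\ge0$. At real points of $Z$ both $\sigma$ and $\Omega(z)$ are positive, so the $y_z$ exist and $b^*$ is real. Put $R=\sum_zP(z)E_z/J(z)$, which lies in the span of $\mathcal M$. We have $P(z)=\sigma(b(z)^2-b^*(z)^2)$. By Lemmas~\ref{lem:Z} and~\ref{lem:E},
\[
\|b^*\|_1\le B^{O(n^4D)},\qquad\|R\|_1\le B^{O(n^4D)}\,2^{-\Lambda}.
\]
Since $P-R$ vanishes on $Z$, Thm.~\ref{thm:div} places it in $\operatorname{im}A$. Hence the system in Step 5 has a unique solution, and the $\rho_\mm$ are also the $\mathcal M_0$-coordinates of $R$ in the selected basis. The minors of this integer basis are at most $B^{O(n^4D)}$. Cramer's rule gives
\[
\sum\nolimits_\mm|\rho_\mm|\le B^{O(n^4D)}\|R\|_1\le1
\]
when $c_2$ is large. So the constant in \eqref{eq:out} is positive. The congruence itself follows from Step 5 by completing squares.

By Cramer's rule again, all coefficients and a common denominator have bitsize $O(\Lambda)$. The polynomials $b$, $q$ and $\mm+\rho_\mm/2$ have $O(n^2D)$ terms altogether. The total size is $O(n^2D\Lambda)=O(n^6D^2\tau^*)$.
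\end{proof}

\section{Complexity analysis}\label{sec:complexity}

We begin with the cost of verification.

\begin{lem}\label{lem:mult}
Consider integer polynomials of degree $n^{O(1)}$ in $S$ and bitsize $h\ge\lg B$. The product of two reduced ones, and the normal form of one with degree less than $2\ell$ in each $X_i$, can be computed in $\sO(14^nDh)$ bit operations.
\end{lem}

\begin{proof}
By Kronecker substitution, the product costs $\sO(2^nDh)$. For the normal form, store the polynomial as $\sum_{\mathbf j}\X^{\ell\mathbf j}P_{\mathbf j}$ with reduced blocks $P_{\mathbf j}$. Its total degree in $\X$ stays below $2n\ell$, so there are at most $\binom{3n}n\le(27/4)^n$ blocks. In one round, apply \eqref{eq:rule} to one factor $X_i^\ell$ of each $\X^{\ell\mathbf j}\ne1$, and regroup. This takes one product of reduced polynomials per block. It lowers the largest $\X$-degree of a nonreduced term by at least $\kappa$, so $O(n^2)$ rounds suffice. Throughout, the degree in $S$ is $n^{O(1)}$ and the bitsize is $O(n^2h)$.
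\end{proof}

\begin{cor}\label{cor:verify}
The certificates of Theorems~\ref{thm:main} and~\ref{thm:algo} can be verified deterministically in $\sO(14^nD\tau)$ and $\sO(14^nD^2\tau)$ bit operations, respectively.
\end{cor}

\begin{proof}
Check that $c>0$, expand $Sb^2-c-\sum_ia_i^2-g_0q$, and test whether its normal form is zero. In the first case there are ten products, with $h=\sO(\tau)$. In the second there are two products and $O(n^2D)$ squares of binomials, with $h=\sO(D\tau)$.
\end{proof}

For fixed $n$, the first bound is optimal up to logarithmic factors.

\begin{prop}\label{prop:lower}
Fix $n$, let $\tau\ge2$, and encode polynomials densely, with coefficients in binary of fixed width. Consider a deterministic verifier that accepts a polynomial with some certificate, of any format, exactly when the polynomial is nonnegative. There is a nonnegative input on which every accepting run reads $\Omega(d^n\tau)$ bits.
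\end{prop}

\begin{proof}
Take $f=(2^{\tau-1}-1)(X_1-1)^2\sum_{4|\mathbf j|\le d-2}\X^{4\mathbf j}$. It is nonnegative and vanishes at $(1,\dots,1)$. The coefficients of the monomials $\X^{4\mathbf j}$ contain $\Omega(d^n\tau)$ bits equal to $1$. Clearing any one of them makes the value at $(1,\dots,1)$ negative. An accepting run that skipped such a bit would also accept the modified input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
By Thm.~\ref{thm:correct} and Cor.~\ref{cor:verify}, it remains to bound the cost and the success probability of a trial. Assume that $u$ is lucky, and note that $\Lambda=\sO(D\tau)$.

\emph{Step 2.}
The equations $f\cdot(X_i^\ell-u_i)-\partial_if=0$ have degree at most $2\ell$, bitsize $O(\lg B)$, and a straight-line program of length $\sO(D)$. Their solutions with $f\ne0$ are the points $\xi$ with $(1/f(\xi),\xi)\in Z$. These are nonsingular, because $u$ is tame for $\phi$. By (S1) we parametrize all nonsingular solutions at cost $\sO(4^nD^3\tau)$, with degree at most $N=2^nD$ and bitsize $h=\sO(N\tau)$.

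The roots of $R_0$ have modulus $2^{O(h)}$. Their mutual distances, and the values of $|R_0'|$ at them, are at least $2^{-\sO(Nh)}$. So (S2) yields the solutions to $\sO(\Lambda)$ bits, and identifies the real ones and the conjugate pairs, at cost $\sO(8^nD^3\tau)$. We discard the solutions that exceed the size bound of Lemmas~\ref{lem:nf}(b) and~\ref{lem:Z}, and evaluate $f$ approximately at the others, at cost $\sO(ND\Lambda)$. The lower bound in Lem.~\ref{lem:Z} then detects those with $f=0$.

\emph{Step 3.}
Evaluating $f(x)$ exactly costs $\sO(dD^2\tau)$, and $d\le D$.

\emph{Step 4.}
The numbers $\sigma^{\pm1}$, $J(z)^{\pm1}$ and $\Omega(z)$, the coefficients of the matrix defining $\Delta(S,\X,z)$, and their derivatives with respect to $z$ all have modulus $2^{O(\Lambda)}$. Taking a square root at worst halves the number of correct bits. So a working precision of $\sO(\Lambda)$ bits suffices.

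The matrix has order $n+1$ and reduced entries. We round these entries and expand the determinant modulo $I_u$, row by row, storing one minor for each subset of the columns. This takes $O(n2^n)$ products and normal forms. By Lem.~\ref{lem:mult}, one $E_z$ costs $\sO(28^nD\Lambda)$. All of them together cost $\sO(28^nD^3\tau)$.

\emph{Steps 5 and 6.}
By Lem.~\ref{lem:mult}, computing $P$ and $A$ costs $\sO(14^nD^2\tau)$. We select $\mathcal M_0$ and a nonsingular square subsystem by Gaussian elimination modulo a random prime, treating the columns of $A$ first. This succeeds unless the prime divides one fixed nonzero minor, of bitsize $O(\Lambda)$. A prime with $O(\lg\Lambda)$ bits therefore works with probability at least $9/10$. The elimination and (S3) cost $\sO(D^3\tau)$. The final check is covered by Cor.~\ref{cor:verify}.

Thus a trial costs $\sO(28^nD^3\tau)$. By Cor.~\ref{cor:lucky} and the probabilities above, it succeeds within this bound with probability at least an absolute positive constant. The expected number of trials is $O(1)$.
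\end{proof}

\begin{cor}\label{cor:components}
For any $f$ and $0<\epsilon<1/2$, one can compute in $\sO(8^n(d+1)^{3n}\tau\lg(1/\epsilon))$ bit operations a finite subset of $\QQ^n$ that meets every connected component of $\{f\ne0\}$ with probability at least $1-\epsilon$. Its coordinates have bitsize $O(n^3(d+1)^n\tau^*)$.
\end{cor}

\begin{proof}
Run Steps 1 and 2, and round every real point as in Step 3. By Lem.~\ref{lem:sound}, the real points meet all components. By the proof of Thm.~\ref{thm:correct}, rounding keeps each point in its component. Take the union over $O(\lg(1/\epsilon))$ independent trials.
\end{proof}

\end{document}
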